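# Model Averaging over Two Nested Sequences in Partial Linear Functional Additive Models: The Threshold for Asymptotic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial linear functional additive model has two ordered lists of regressors: scalar covariates and functional principal component scores. Truncating both gives a doubly nested family of candidate models. We study when the best average over this family can be attained, allowing both lists to grow with the sample size $n$. Let $\rho$ bound the canonical correlations between the lists. We show that the critical size of the unnormalized oracle risk is $n^{\gamma^*(\rho)}$, where

$$e^{-C/\rho}\le\gamma^*(\rho)\le\min\{e^{-c/\rho},\ \rho^2/(2+\rho^2)\}$$

for absolute constants $c$ and $C$. Above the upper bound, leave-one-out cross-validation is asymptotically optimal under heteroscedasticity, whether or not the candidates are misspecified. Below the lower bound, there are designs on which every estimator misses the oracle by a power of $n$. Thus the logarithmic condition that suffices for one nested sequence fails for two at every fixed positive correlation.

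## 1 Introduction

Many regression problems involve a curve together with several scalar covariates. Functional principal component (FPC) analysis reduces the curve to an ordered sequence of scores (Ramsay and Silverman, 2005). Müller and Yao (2008) let these scores act additively on the response, and Wong et al. (2019) added a linear effect of the scalar covariates. To fit the resulting model, one must decide how many terms of each kind to retain.

Model averaging replaces this decision by a choice of weights. Its standard justification is asymptotic optimality: the estimated weights perform as well as the best infeasible ones. Hansen (2007) established this property for the Mallows criterion, and Hansen and Racine (2012) for leave-one-out cross-validation. Write $R^*$ for the smallest averaging risk, summed over the observations. For a single nested sequence, it is enough that $R^*$ exceed a power of $\log n$ (Peng et al., 2025).

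Much more is required of $M$ non-nested candidates. Following Wan et al. (2010), sufficient conditions include $R^*\gg M^2$ (Zhang, 2021) and $R^*\gg(\sum_mR_m)^{1/2}$, where $R_m$ is the risk of candidate $m$ (Peng, 2025). Worst-case bounds for convex aggregation have remainders of order at least $\min(M,\sqrt n)$; see Bellec (2018) and Peng (2026). Peng (2025) also found the limit of all-subset averaging under orthogonality, and Cui and Yang (2026) studied how much non-nested averaging can gain over selection.

Our starting point is Liu and Zhang (2021), who introduced cross-validation averaging for partial linear functional additive models. In their "nested setting", each candidate contains the first few scalar covariates and the first few scores. Their theorem takes $M$ fixed and requires the limiting squared bias of every average to dominate $n^{1/2}J_n$, where $J_n$ is the number of knots. This excludes candidate sets that achieve the usual nonparametric risk, such as $R^*\asymp n^{1/5}$. They leave growing dimension and correctly specified candidates open. They also report that the advantage of averaging can shrink in their designs with correlated regressors and heteroscedastic errors.

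These candidates form a grid, and it is natural to ask whether a grid behaves like a single nested sequence. We make three contributions.

First, we prove optimality for growing grids whenever $R^*\ge n^\gamma$, with $\gamma$ above an exponent determined by the correlation between the two lists. The number of candidates does not enter this condition. If only boundedly many canonical correlations are appreciable, every $\gamma>0$ suffices.

Second, we show that a positive exponent is necessary for any estimator, at every fixed positive correlation. The necessary and sufficient exponents both have the form $\exp(-\text{constant}/\rho)$.

Third, we identify the cause. It is cancellation among the biases of the candidates, which we control by a reverse triangle inequality for doubly nested projections.

Section 2 gives the framework and the results, and Section 3 concludes. All proofs are in the supplementary material that follows.

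## 2 Methodology

### 2.1 Model framework

Consider

$$Y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\sum_jX_{ij}\beta_j+\sum_kf_k(\xi_{ik}),\qquad i=1,\dots,n,$$

where $\xi_{ik}$ is the $k$-th transformed FPC score of the $i$-th curve. The scores are estimated once, without the responses, from possibly discrete and noisy records. We condition on all observed covariates, so the estimates $\widehat\xi_{ik}$ are part of a fixed design. We allow the mean $\mu\in\mathbb R^n$ to be arbitrary. Any error in the scores is therefore counted in the bias of the candidates.

Let $V_j\subset\mathbb R^n$ be the span of the first $j$ scalar covariates. Let $W_k$ be the span of centred spline bases evaluated at the first $k$ estimated scores. We assume strict inclusions

$$\{0\}=V_0\subset\cdots\subset V_p,\qquad \{0\}=W_0\subset\cdots\subset W_q,$$

and put $D=\dim(V_p+W_q)$. The sample canonical correlations $\rho_1\ge\rho_2\ge\cdots$ are the cosines of the principal angles between $V_p$ and $W_q$, followed by zeros. Correlation within either list is unrestricted.

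### 2.2 Model averaging by cross-validation criterion

The candidates $m=(p_m,q_m)$ range over a nonempty subset of the full grid $\{0,\dots,p\}\times\{0,\dots,q\}$. Each is fitted by unpenalized least squares. Let $P_m$ be the orthogonal projection onto $V_{p_m}+W_{q_m}$, with rank $d_m$ and diagonal entries $h_{m,i}$. For $\omega$ in the unit simplex $\mathcal W$, define

$$P(\omega)=\sum_m\omega_mP_m,\qquad r_m=(I-P_m)\mu,\qquad b(\omega)=\sum_m\omega_mr_m .$$

With $\Omega=\operatorname{cov}(\varepsilon)$, the loss, risk and oracle risk are

$$L(\omega)=\|P(\omega)Y-\mu\|^2,\qquad R(\omega)=\|b(\omega)\|^2+\operatorname{tr}\{P(\omega)^2\Omega\},\qquad R^*=\min_{\mathcal W}R(\omega).$$

The variance of a future response is excluded from $R$, since it would dominate both sides of a risk ratio.

We use the criterion of Liu and Zhang (2021) with $n$ folds. If $\widehat Y^{[-i]}_m$ is the prediction of $Y_i$ from candidate $m$ fitted without observation $i$, then

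$$CV(\omega)=\sum_i\Big(Y_i-\sum_m\omega_m\widehat Y_m^{[-i]}\Big)^2,\qquad \widehat\omega\in\arg\min_{\mathcal W}CV(\omega).$$

### 2.3 Computation

Put $H_m=\operatorname{diag}\{h_{m,i}/(1-h_{m,i})\}$. The leave-one-out identity for least squares gives

$$CV(\omega)=\Big\|\sum_m\omega_m(I+H_m)(I-P_m)Y\Big\|^2. \tag{1}$$

Hence $\widehat\omega$ requires one fit per candidate and one convex quadratic program.

### 2.4 Asymptotic optimality

The design, the candidates and $\mu$ may change with $n$. The constants in the following conditions do not.

**Condition 1.** The errors are independent and centred, with $\mathbb E\varepsilon_i^2\ge1/C_0$ and $\mathbb E\exp(\varepsilon_i^2/C_0)\le2$. Also $\|\mu\|^2\le C_0n$.

**Condition 2.** $D(\log n)^3/n\to0$, and $h_{m,i}\le C_0d_m(\log n)/n$ for all $m$ and $i$.

Condition 1 permits unknown, unequal variances. Condition 2 is a leverage restriction of the kind used by Li (1987). It allows the largest model to have dimension close to $n$.

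**Condition 3.** For some $\bar\rho,\rho\in(0,1)$ and an integer $k_0\ge0$, we have $\rho_1\le\bar\rho$ and $\rho_{k_0+1}\le\rho$.

One may take $k_0=0$ and $\rho=\bar\rho$. A positive $k_0$ allows a few strongly correlated directions. For example, the scalar covariates in Designs 2 and 3 of Liu and Zhang (2021) depend on the curve through its first score only, and their population cross-covariance with the spline terms has rank one.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Suppose Conditions 1–3 hold and $\liminf R^*/n^\gamma>0$ for some*

$$\gamma>\min\Big\{\frac{\bar\rho^2}{2+\bar\rho^2},\ e^{-c/\rho}\Big\}.$$

*Then $L(\widehat\omega)/\min_{\mathcal W}L(\omega)$, $L(\widehat\omega)/R^*$ and $R(\widehat\omega)/R^*$ all converge to $1$ in probability.*

At the rate $R^*\asymp n^{1/5}$, Theorem 1 applies whenever $\bar\rho<1/\sqrt2$. If $p$ is bounded, or more generally if $\lim_{k\to\infty}\limsup_n\rho_k=0$, it applies for every $\bar\rho<1$ and every $\gamma>0$.

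No misspecification is required. Indeed, if every candidate contains the first score, then $R^*\ge\dim(W_1)/C_0$. With at least $n^{1/4}$ basis functions per score, the risk condition is then automatic for $\bar\rho^2<2/3$.

The next theorem shows that the exponent cannot be reduced to zero.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\rho\in(0,1)$, $\gamma_0=e^{-C/\rho}$ and $0<\gamma<\gamma_0$. Let $\varepsilon\sim N(0,I)$ and use the full grid. For all large $n$, there are a design and a finite set $\mathcal U_n$ of means such that:*

*(a) Condition 2 holds, $\rho_1\le\rho$ and $p=O(\log n)$;*

*(b) every $\mu\in\mathcal U_n$ satisfies $\|\mu\|^2\le n$ and $n^\gamma\le R^*\le2n^\gamma$;*

*(c) with the infimum taken over all estimators,*

$$\inf_{\widetilde\mu}\max_{\mu\in\mathcal U_n}\Pr\big(\|\widetilde\mu-\mu\|^2\ge n^{\gamma_0}/128\big)\to1 .$$

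To combine the theorems, consider standard normal errors and the full grid. Call $\gamma>0$ *sufficient at $\rho$* if the following holds for every sequence of designs satisfying Condition 2 and $\rho_1\le\rho$: some estimator has loss at most $\{1+o_p(1)\}R^*$ along all sequences of means with $\|\mu\|^2\le n$ and $R^*\ge n^\gamma$. Let $\gamma^*(\rho)$ be the infimum of the sufficient exponents. Then

$$e^{-C/\rho}\le\gamma^*(\rho)\le\min\{e^{-c/\rho},\ \rho^2/(2+\rho^2)\}.$$

In particular, $\log\{1/\gamma^*(\rho)\}\asymp1/\rho$ on $(0,1)$.

The proofs also locate, up to a constant, the correlation at which a logarithmic condition stops being enough.

**Corollary 1.** *There are absolute constants $c',C'>0$ such that:*

*(a) Under Conditions 1–2, the conclusion of Theorem 1 holds if $\rho_1\le c'/\log\log n$ and $R^*/(\log n)^3\to\infty$.*

*(b) For every $A\ge1$, there are designs satisfying Condition 2 with $\rho_1\le C'/\log\log n$ on which, under standard normal errors, no estimator attains $R^*$ within a constant factor over $\{\mu:\|\mu\|^2\le n,\ R^*\ge(\log n)^A\}$.*

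The positive results rest on a deterministic inequality, which limits how far the biases can cancel.

**Theorem 3.** *Suppose Condition 3 holds, and let either (a) $\bar\rho^2/2<\kappa<1/2$, or (b) $\kappa=e^{-c/\rho}$, with $c$ as in Theorem 1. Then for all $\mu\in\mathbb R^n$ and $\omega\in\mathcal W$,*

$$\sum_m\omega_m\|r_m\|\le C_1\Big\|\sum_m\omega_mr_m\Big\|^{1-\kappa}\|\mu\|^\kappa, \tag{2}$$

*where $C_1$ depends only on $\bar\rho,\rho,k_0$ and $\kappa$.*

**Remark 1.** The design in Theorem 2 has one basis function per score. Adding orthogonal directions without signal gives any fixed number per score. An orthogonal transformation of $\mathbb R^n$ then carries $(W_k)$ to any prescribed sequence with the same dimensions. So, apart from the leverage bound, the obstruction can be produced for a given functional design by choosing $O(\log n)$ scalar covariates.

**Remark 2.** For one nested sequence, the averaging and selection oracles have risks of the same order (Peng and Yang, 2022). Step 5 of the proof of Theorem 2 gives doubly nested examples, at any $\rho>0$, in which the former is $O(\log n)$ and the latter is at least a power of $n$.

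## 3 Conclusion and discussion

For doubly nested candidates, the condition for asymptotic optimality is governed by the correlation between the two lists. Cross-validation remains optimal on very large grids and at nonparametric rates. Yet no fixed positive correlation is small enough to recover the theory for one sequence.

Several questions remain. The constants $c$ and $C$ do not match, and our $c$ is small, so the explicit exponent $\bar\rho^2/(2+\bar\rho^2)$ is the useful one at moderate correlations. The lower bound uses designs that change with $n$. Finally, Theorem 1 concerns least squares fits, sub-Gaussian errors and $n$ folds. It does not cover penalized fits or a fixed number of folds, although Theorem 2 applies to those estimators too.

## Supplementary material

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The constant $C$ may change from line to line. Symbols introduced in S3 and S4 are local to those parts.

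### S1 Preliminaries and proof of Theorem 3(a)

Take orthogonal complements within $V_p+W_q$, and set

$$E_j=(V_j+W_q)^\perp,\qquad F_k=(V_p+W_k)^\perp .$$

Since $V_p\cap W_q=\{0\}$, a dimension count gives $(V_j+W_k)^\perp=E_j+F_k$. Let $Q_m$ project onto $E_{p_m}+F_{q_m}$. Then $r_m=\mu^\perp+Q_m\mu$, where $\mu^\perp$ is the component of $\mu$ orthogonal to $V_p+W_q$.

The pair $(E_0,F_0)$ has the same nonzero canonical correlations as $(V_p,W_q)$. Indeed, in each plane spanned by a pair of canonical vectors, the lines perpendicular to those vectors meet at the same angle.

Let $T(x,y)=x+y$ on the orthogonal direct sum $E_0\oplus F_0$. Then $T^{\mathsf T}T=I+\Gamma$, and the nonzero eigenvalues of $\Gamma$ are $\pm\rho_k$. Choose orthonormal bases adapted to $(E_j)$ and $(F_k)$. The projection $\Pi_m$ onto $E_{p_m}\oplus F_{q_m}$ keeps a tail of the $E$-coordinates and a tail of the $F$-coordinates.

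Put $\theta=T^{\mathsf T}\mu$ and $\alpha_m=\|\Pi_m\theta\|$. The normal equations give

$$Q_m\mu=Tz_m,\qquad z_m=(I+\Pi_m\Gamma\Pi_m)^{-1}\Pi_m\theta .$$

Consequently,

$$z_m=\Pi_mz_m,\qquad \|z_m\|\le\frac{\alpha_m}{1-\bar\rho},\qquad \langle\Pi_m\theta,z_m\rangle\ge\frac{\alpha_m^2}2. \tag{3}$$

Let $z=\sum_m\omega_mz_m$. The singular values of $T$ lie in $[\sqrt{1-\bar\rho},\sqrt2]$, and $\|b(\omega)\|^2=\|\mu^\perp\|^2+\|Tz\|^2\le\|\mu\|^2$. By homogeneity, it therefore suffices to prove

$$\sum_m\omega_m\|z_m\|\le C\|z\|^{1-\kappa}\qquad\text{when }\|\theta\|=1. \tag{4}$$

Also, (2) for one exponent implies (2) for every larger exponent below one.

**Proof of part (a).** Let $s=\kappa/(1-\kappa)\in(0,1)$. For each coordinate $j$, let $x_j$ be the sum of $\theta_{j'}^2$ over the tail of its own list starting at $j$. Define $\psi_j$ as $\theta_j$ times the mean of $x^{(s-1)/2}$ over $[x_j-\theta_j^2,x_j]$, with $\psi_j=0$ if $\theta_j=0$.

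Suppose the two tails of $\Pi_m\theta$ have squared norms $u$ and $v$, so that $\alpha_m^2=u+v$. Summation and Jensen's inequality give

$$\langle\psi,\Pi_m\theta\rangle=\frac2{1+s}\big(u^{(1+s)/2}+v^{(1+s)/2}\big),\qquad \|\Pi_m\psi\|^2\le U^2:=\frac{u^s+v^s}s .$$

In the same way, $\|\psi\|^2\le2/s$.

For $0\le y\le1$, concavity gives $0\le y^s-y\le1-s$. Also $y^s-y\le(1+y^{2s})/2$. Hence

$$(1+y^{1+s})^2=(1+y^{2s})(1+y^2)-(y^s-y)^2\ge\frac{1+s}2(1+y^{2s})(1+y^2).$$

Taking $y^2=\min(u,v)/\max(u,v)$ shows that $\langle\psi,\Pi_m\theta\rangle\ge\sqrt{2\kappa}\,U\alpha_m$.

The matrix $(1-\bar\rho^2)(I+\Pi_m\Gamma\Pi_m)^{-1}$ is within $\bar\rho$ of $I$ in operator norm. Since $U\ge\alpha_m^s$,

$$\langle\psi,z_m\rangle\ge\frac{(\sqrt{2\kappa}-\bar\rho)U\alpha_m}{1-\bar\rho^2}\ge(\sqrt{2\kappa}-\bar\rho)\alpha_m^{1+s}.$$

Averaging gives $\sum_m\omega_m\alpha_m^{1+s}\le C\|z\|$. As $1/(1+s)=1-\kappa$, Jensen's inequality and (3) yield (4). ∎

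### S2 Proof of Theorem 3(b)

The first lemma is the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). Put $\tau(N)=2(1+\log_2N)$.

**Lemma 1.** *If $X$ has columns $x_1,\dots,x_N$, then the matrix with columns $\Pi_{m_1}x_1,\dots,\Pi_{m_N}x_N$ has norm at most $\tau(N)\|X\|$.*

*Proof.* Treat the two coordinate lists separately. For one list, reorder the columns so that the projections satisfy $\Pi_1\ge\cdots\ge\Pi_N$. Let $f(N)$ be the best constant for at most $N$ such projections, and put $j=\lceil N/2\rceil$.

Subtract $\Pi_jx_i$ from each column $i\le j$. The subtracted matrix has norm at most $\|X\|$. What remains consists of the columns $(\Pi_i-\Pi_j)x_i$ for $i<j$ and $\Pi_ix_i$ for $i>j$. These are two matrices of the original type, with disjoint columns and orthogonal ranges. Thus $f(N)\le1+f(\lfloor N/2\rfloor)$, with $f(0)=0$. ∎

Discard candidates with $\alpha_m=0$. Say that $m$ has *level* $l\ge0$ if $4^{-l-1}<\alpha_m\le4^{-l}$.

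Given $N$ candidates of distinct levels, let $\Theta$ and $Z$ have columns $\Pi_m\theta/\alpha_m$ and $z_m/\alpha_m$, respectively. Since $0\le\langle\Pi_m\theta,\Pi_{m'}\theta\rangle\le\min(\alpha_m^2,\alpha_{m'}^2)$, the off-diagonal entries of $\Theta^{\mathsf T}\Theta$ are at most $4^{1-|l-l'|}$. Its row sums are below $4$, so $\|\Theta\|\le2$.

Assume first that $\rho\le\rho_0$, a small absolute constant. Let $w$ be the largest integer with $\tau(w)\rho\le1/100$. By the spectral theorem, $\Gamma=\Gamma_0+\Gamma_1$ with $\|\Gamma_0\|\le\rho$ and $\|\Gamma_1\|_F^2\le2k_0$. Call a level *bad* if it contains a candidate with

$$\|\Gamma_1z_m\|>\alpha_m/(100\sqrt w).$$

**Lemma 2.** *The number of bad levels is bounded in terms of $\bar\rho,k_0,w$. For at most $w$ candidates of distinct levels, none of them bad, $\|Z-\Theta\|\le1/32$.*

*Proof.* Expand $z_m=\sum_{j\ge0}(-\Pi_m\Gamma)^j\Pi_m\theta$. Bound the $j$-th term of $Z$ either by repeated use of Lemma 1 or by its Frobenius norm. This gives

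$$\frac{\|Z\|}{\sqrt N}\le\sum_{j\ge0}\min\Big\{\frac{2\tau(N)^j}{\sqrt N},\ \bar\rho^{\,j}\Big\}.$$

The right side tends to zero as $N\to\infty$, by dominated convergence. Choosing one offending candidate from each of $N$ bad levels gives $N/(10^4w)\le\|\Gamma_1Z\|_F^2\le2k_0\|Z\|^2$. This bounds $N$.

For the second claim, write $z_m=(I+\Pi_m\Gamma_0\Pi_m)^{-1}(\Pi_m\theta-\Pi_m\Gamma_1z_m)$. Expanding the first part as above and bounding the second column by column,

$$\|Z-\Theta\|\le2\sum_{j\ge1}\{\tau(w)\rho\}^j+\frac1{100(1-\rho)}\le\frac3{99}.\qquad ∎$$

**Proof of part (b).** In each coordinate list, take the longest tail on which $\theta$ has norm at most $4^{-l}$. Let $\Lambda_l$ project onto these two tails, and put $\psi_l=4^l\Lambda_l\theta$. We use three facts.

1. We have $0\le\langle\psi_l,\psi_{l'}\rangle\le2\cdot4^{-|l-l'|}$. Hence $\|\sum_lx_l\psi_l\|\le2\|x\|$.
2. We have $\langle\psi_l,\Pi_m\theta\rangle\ge0$ for every $m$, and this is at least $\alpha_m/4$ if $m$ has level $l$.
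3. If $m$ has level at least $l$, then $\Pi_m\le\Lambda_l$. By (3), $\langle\psi_l,z_m\rangle\ge4^l\alpha_m^2/2\ge0$.

Define

$$M_l=\sum_{\text{level}(m)=l}\omega_m\alpha_m,\qquad S_l=\|z\|+\sum_{\text{level}(m)<l}\omega_m\|z_m\| .$$

The part of $z$ coming from levels at least $l$ has norm at most $S_l$. Pairing it with $\psi_l$ and using facts 1 and 3 gives $M_l\le16S_l$. Therefore

$$S_{l+1}\le\{1+16/(1-\bar\rho)\}S_l\qquad\text{for every }l. \tag{5}$$

Now consider a window $l_0\le l<l_0+w$ with no bad level. Let $x$ be the vector of its values $M_l$, and put $\psi=\sum_lM_l\psi_l$ over the window. From each level with $M_l>0$, draw a candidate with probabilities $\omega_m\alpha_m/M_l$. Lemma 2 gives

$$\Big\|\sum_{m\text{ in the window}}\omega_m(z_m-\Pi_m\theta)\Big\|=\|\mathbb E(Z-\Theta)x\|\le\|x\|/32 .$$

By fact 3, all levels after the window have nonnegative inner product with $\psi$. Facts 1 and 2 then give

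$$2\|x\|S_{l_0}\ge\Big\langle\psi,\sum_{\text{level}(m)\ge l_0}\omega_mz_m\Big\rangle\ge\frac{\|x\|^2}4-\frac{\|x\|^2}{16}.$$

So $\|x\|\le16S_{l_0}$. Lemma 2 also gives $\|z_m\|\le2\alpha_m$ in the window. Hence

$$S_{l_0+w}\le33\sqrt w\,S_{l_0}. \tag{6}$$

Divide the levels into consecutive windows of length $w$. Use (5) in the boundedly many windows containing a bad level, and (6) in the others. With $\kappa_w=\log_4(33\sqrt w)/w$, we obtain $S_l\le C4^{\kappa_wl}\|z\|$. Thus, for every $l$,

$$\sum_m\omega_m\|z_m\|\le C4^{\kappa_wl}\|z\|+\frac{4^{-l}}{1-\bar\rho}.$$

For $0<\|z\|<1$, the choice $l=\lceil\log_4(1/\|z\|)\rceil$ proves (4) with exponent $\kappa_w$. For $z=0$, let $l\to\infty$. For $\|z\|\ge1$, (4) follows from (3).

Since $w=\lfloor2^{1/(200\rho)-1}\rfloor$, we have $\kappa_w\le e^{-c/\rho}$ for suitable absolute $c$ and $\rho_0$. Finally, decrease $c$ so that $c\le\rho_0\log2$. For $\rho>\rho_0$ we then have $e^{-c/\rho}\ge1/2$, and part (a) applies. ∎

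### S3 Proof of Theorem 1

We follow the uniform approximation scheme of Li (1987) and Hansen and Racine (2012). Put

$$\Delta(\omega)=(\log n)\sum_m\omega_m\big(\|r_m\|+\sqrt{d_m}\big).$$

*Step 1: $\Delta$ is negligible.* Let $v_m=\dim V_{p_m}$. The trace of a product of two projections is at least the dimension of their common range. Therefore

$$\operatorname{tr}P(\omega)^2\ge\sum_{m,m'}\omega_m\omega_{m'}\min(v_m,v_{m'})=\sum_{j=1}^n\Big(\sum_{m:v_m\ge j}\omega_m\Big)^2 .$$

Since $\sqrt v\le\sum_{j\le v}j^{-1/2}$, Cauchy–Schwarz gives $\sum_m\omega_m\sqrt{v_m}\le\{(1+\log n)\operatorname{tr}P(\omega)^2\}^{1/2}$. The same bound holds for $\dim W_{q_m}$. By Condition 1,

$$\sum_m\omega_m\sqrt{d_m}\le C\{R(\omega)\log n\}^{1/2}. \tag{7}$$

Choose $\kappa$ in Theorem 3 with $\kappa/(1+\kappa)<\gamma$. By (2) and (7),

$$\sup_{\mathcal W}\frac{\Delta(\omega)}{R(\omega)}\le C(\log n)\,n^{\kappa/2}(R^*)^{-(1+\kappa)/2}+C(\log n)^{3/2}(R^*)^{-1/2}\to0. \tag{8}$$

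*Step 2: concentration.* For a fixed vector $v$, a fixed matrix $N$ and $t\ge1$, each of the events

$$|v^{\mathsf T}\varepsilon|>t\|v\|,\qquad |\varepsilon^{\mathsf T}N\varepsilon-\operatorname{tr}N\Omega|>t\|N\|_F$$

has probability at most $2e^{-t/C}$. These are the sub-Gaussian and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). Take $t$ to be a large multiple of $\log n$. Apply them to the vectors $r_m$, $P_mr_{m'}$, $H_mr_m$ and to the matrices $I$, $P_mP_{m'}$, $H_m(I-P_m)$. There are $O(n^4)$ of these, so with probability tending to one none of the events occurs. We work on that event, where $\|Y\|\le C\sqrt n$.

Suppress the argument $\omega$. Then

$$|L-R|=\big|-2\varepsilon^{\mathsf T}Pb+\|P\varepsilon\|^2-\operatorname{tr}P^2\Omega\big|\le C\Delta. \tag{9}$$

*Step 3: the criterion.* Let $g=\sum_m\omega_mH_m(I-P_m)Y$. Condition 2 gives $\|H_m\|\le Cd_m(\log n)/n$. Using $d_m\le\sqrt{Dd_m}$ and (7),

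$$\|g\|^2\le CRD(\log n)^3/n=o(R)$$

uniformly in $\omega$. Moreover, $\|H_mr_m\|+\|H_m(I-P_m)\|_F\le C\sqrt{d_m}$. Because $H_m$ and $\Omega$ are diagonal, $\operatorname{tr}\{H_m(I-P_m)\Omega\}=\operatorname{tr}P_m\Omega$. It follows that $|\varepsilon^{\mathsf T}g-\varepsilon^{\mathsf T}P\varepsilon|\le C\Delta$.

By (1),

$$CV-\|\varepsilon\|^2=L+2\varepsilon^{\mathsf T}b+2(\varepsilon^{\mathsf T}g-\varepsilon^{\mathsf T}P\varepsilon)+2(\mu-PY)^{\mathsf T}g+\|g\|^2 .$$

Here $|\varepsilon^{\mathsf T}b|\le C\Delta$ and $|(\mu-PY)^{\mathsf T}g|\le\sqrt L\|g\|$. By (8) and (9), both $L/R$ and $(CV-\|\varepsilon\|^2)/R$ tend to one uniformly on $\mathcal W$. Since $\widehat\omega$ minimizes $CV$, all three conclusions follow. ∎

### S4 Proof of Theorem 2

We construct a block of regressors in which biases cancel to within a small fraction of their size. Linking such blocks makes the cancellation exponential in their number. The oracle can then use the large, hidden biases to fit many further coordinates at almost no cost in variance.

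Put $\eta=\rho/10$. All constants $C$ in this part are absolute.

*Step 1: a large Taylor coefficient.* On the unit disc, let $\varphi(z)=(4\eta/\pi)\arctan z$. This is the classical conformal map onto a strip, with bounded real part and unbounded imaginary part. It is odd, has real Taylor coefficients, and satisfies $|\operatorname{Re}\varphi|\le\eta$. At $z_0=\mathrm i\tanh\{\pi^2/(8\eta)\}$ it equals $\mathrm i\pi/2$, and $1-|z_0|\ge e^{-\pi^2/(4\eta)}$.

Write $\tanh\varphi=\sum_{j\text{ odd}}\lambda_jz^j$ near zero. We claim that

$$|\lambda_N|\ge8/\eta\quad\text{for some odd }N\le N_0:=\lceil e^{5/\eta}\rceil. \tag{10}$$

Suppose not. The function $\sinh\varphi-\cosh\varphi\sum_{j\le N_0}\lambda_jz^j$ vanishes to order greater than $N_0$ at zero. It is bounded by $4N_0^2$ on the disc and has modulus one at $z_0$. The Schwarz lemma gives

$$1\le4N_0^2|z_0|^{N_0}\le4N_0^2e^{-\sqrt{N_0}},$$

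which is false because $N_0\ge e^{50}$. Fix $N$ as in (10).

*Step 2: one block.* Identify $\mathbb R^{N+1}$ with real power series modulo $z^{N+1}$, with orthonormal basis $e_t=z^t$. Let $v_t=z^te^\varphi$ for $0\le t\le N$. The matrix with these columns is lower triangular with unit diagonal. It and its inverse have norm at most $e^\eta$, because they are compressions of multiplication by $e^{\pm\varphi}$ on the Hardy space $H^2$.

For odd $t$, let $Q_t^0$ project onto $\operatorname{span}\{v_j:j\ge t\}=\operatorname{span}\{e_j:j\ge t\}$. For even $t$, let $Q_t^0$ project onto $\operatorname{span}\{v_j:j\ge t,\ j\text{ even}\}$.

Let $G$ have columns $Q_t^0e_t$. It is lower triangular, its entries are at most one in modulus, and its diagonal entries are at least $\|v_t\|^{-2}\ge1/2$. Forward substitution gives $\|G^{-1}\|_{\infty\to\infty}\le g:=3^{N+1}$.

The odd columns of $G$ are the $e_t$. Its even columns span the same space as the even $v_t$. That space contains $e^\varphi/\cosh\varphi=1+\tanh\varphi$, since $1/\cosh\varphi$ is an even series. Hence $e_0+\sum_{j\le N}\lambda_je_j$ is a combination of the even columns, and

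$$(G^{-1}e_0)_N=-\lambda_N. \tag{11}$$

*Step 3: the design.* For an integer $d\ge1/\eta$, set

$$A=2d^{3/2}/\eta,\qquad k=\lceil\log_2A\rceil,\qquad K=k(N+1).$$

Give $\mathbb R^{K+d}$ an orthonormal basis $e_{a,t}$, with $1\le a\le k$ and $0\le t\le N$, ordered lexicographically and followed by $f_1,\dots,f_d$. For $t<N$, let $v_{a,t}$ be the copy of $v_t$ in block $a$. Link the blocks by

$$v_{a,N}=e_{a,N}+\eta e_{a+1,0}\quad(a<k),\qquad v_{k,N}=e_{k,N}+\eta d^{-1/2}\sum_jf_j .$$

Let the list $\mathsf E$ consist of the $v_{a,t}$ with odd $t$. Let $\mathsf F$ consist of those with even $t$, followed by the $f_j$.

Together the lists form a triangular basis. The links perturb its block diagonal matrix by a matrix of norm $\eta$, so its singular values lie in $[1-2\eta,1+3\eta]$. The largest canonical correlation between the spans of the two lists is therefore at most

$$\frac{(1+3\eta)^2-(1-2\eta)^2}{2(1-2\eta)^2}\le\rho .$$

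Take the dual basis as regressors. The vectors dual to $\mathsf E$ generate $(V_j)$ in order, and those dual to $\mathsf F$ generate $(W_j)$. By S1, $\rho_1\le\rho$. The residual projections $I-P_m$ on $\mathbb R^{K+d}$ are exactly the projections onto the span of a tail of $\mathsf E$ and a tail of $\mathsf F$. They include the following.

- For $t<N$, and for $(a,t)=(k,N)$, let $Q_{a,t}$ be zero before block $a$, equal to $Q_t^0$ on block $a$, and the identity on all later coordinates.
- For $a<k$, let $Q_{a,N}$ project onto the span of $v_{a,N}$ and all coordinates after $e_{a+1,0}$.
- For $1\le j\le d$, let $Q_j'$ project onto $\operatorname{span}(v_{k,N},f_{j+1},\dots,f_d)$.
- Let $Q_*$ project onto $\operatorname{span}(f_1,\dots,f_d)$.

*Step 4: exponential cancellation.* Number the pairs $(a,t)$ by $l=1,\dots,K$. Put $\delta=\{28(N+1)g^2\}^{-1}$. Let $\nu_l=(1+\eta^2)\delta^{K-l}$ if $l=(a,N)$ with $a<k$, and $\nu_l=\delta^{K-l}$ otherwise. Then $\nu_K=1$ and $\sum_l\nu_l\le4$.

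Each $Q_l$ leaves $\mathbb R^K$ invariant. On this space $B=\sum_l\nu_lQ_l$ is positive definite, because the ranges of the $Q_l$ span it. We claim that some $u\in\mathbb R^K$ satisfies

$$u_K=1,\qquad\|Bu\|\le2^{-k},\qquad\|u\|\le e^{CN^2k}. \tag{12}$$

Since $Q_{l'}e_l=0$ for $l'>l$, we can write $B\operatorname{diag}(\delta^{l-K})=B_0+B_1$, where $B_0$ has columns $\nu_l\delta^{l-K}Q_le_l$. The diagonal blocks of $B_0$ equal $G$. Its only other nonzero entries are $\eta$ in row $(a+1,0)$ and column $(a,N)$. The entries of $B_1$ are at most $4\delta$ in modulus, and they vanish unless the row and column lie in the same or adjacent blocks.

Let $y$ solve $(B_0+B_1)y=e_{1,0}$, and put $\zeta=-B_1y$. Denote their blocks by $y_a$ and $\zeta_a$. Set $x_1=1$ and $x_{a+1}=-\eta y_{a,N}$ for $a\le k$. Then $Gy_a=x_ae_0+\zeta_a$. By (11),

$$x_{a+1}=\eta\lambda_Nx_a-\eta(G^{-1}\zeta_a)_N .$$

So (10) gives

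$$8|x_a|\le|x_{a+1}|+g\|\zeta_a\|_\infty. \tag{13}$$

Let $\bar x,\bar y,\bar\zeta$ be the maxima over $a\le k$ of $2^{-a}|x_a|$, $2^{-a}\|y_a\|_\infty$ and $2^{-a}\|\zeta_a\|_\infty$. We have

$$\bar y\le g(\bar x+\bar\zeta),\qquad\bar\zeta\le14(N+1)\delta\bar y .$$

The choice of $\delta$ implies $g\bar\zeta\le\bar x$ and $\bar y\le2g\bar x$. Now (13) yields

$$8\bar x\le2\max\{\bar x,\ 2^{-k-1}|x_{k+1}|\}+\bar x .$$

As $\bar x\ge1/2$, this forces $|x_{k+1}|\ge2^{k+1}\bar x$. Therefore $|y_{k,N}|\ge2^k$ and $\|y\|_\infty\le g|y_{k,N}|$. The vector $u=\operatorname{diag}(\delta^{l-K})y/y_{k,N}$ satisfies (12), since $\sqrt K\,g\,\delta^{-K}\le e^{CN^2k}$.

*Step 5: many means with small oracle risk.* We place a hypercube among decreasing sequences, as in lower bounds for isotonic regression. For $\sigma\in\{-1,1\}^d$, define

$$w^\sigma=\sum_j(d+1-j+\sigma_j/4)f_j,\qquad \mu^\sigma=6A^2u-w^\sigma .$$

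Put $s_j=\eta d^{-1/2}(f_1+\cdots+f_j)$. The coordinates of $w^\sigma$ are positive and decreasing. Hence $w^\sigma=\sum_j\pi_js_j$ with $\pi_j\ge0$ and $\sum_j\pi_j\le A$. Also $\|w^\sigma\|\le A$, and

$$Q_Ku=e_K,\qquad Q_j'u=\frac{e_K+s_j}{1+\|s_j\|^2},\qquad Q_*u=0 .$$

Assign the weights

$$\frac{A\nu_l}{6A^2}\ \text{ to }Q_l\ (l<K),\qquad \frac{A-\sum_j\pi_j}{6A^2}\ \text{ to }Q_K,\qquad \frac{\pi_j(1+\|s_j\|^2)}{6A^2}\ \text{ to }Q'_j .$$

They are nonnegative and total at most $1/A$. Give the remaining weight to $Q_*$. The averaged residual of $6A^2u$ is then $ABu+w^\sigma$. So the bias at $\mu^\sigma$ is

$$b(\omega)=ABu+P(\omega)w^\sigma .$$

The first term has norm at most one by (12). So does the second, because $(I-Q_*)w^\sigma=0$. Since $I-Q_*$ has rank $K$, we also have $\|P(\omega)\|_F\le\sqrt K+\sqrt{K+d}/A\le3\sqrt K$. Finally, $A\le d^3$. Thus for every $\sigma$,

$$R^*(\mu^\sigma)\le13K\le CN\log d,\qquad\|\mu^\sigma\|^2\le d^{CN^2}. \tag{14}$$

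By contrast, each single candidate either has dimension at least $d/2$ or leaves all $f_j$ with $j>d/2$ in its residual space. Its risk is therefore at least $d/4$. With the choice of $d$ below, this proves Remark 2.

*Step 6: the lower bound.* By (10), we can choose $\gamma_0=e^{-C/\rho}\le1/2$ so that $1/\gamma_0$ is at least the exponent of $d$ in (14). Take $d=\lfloor(n/2)^{\gamma_0}\rfloor$. Then $\|\mu^\sigma\|^2\le n/2$ and $p=K/2=O(\log n)$.

Embed $\mathbb R^{K+d}$ in $\mathbb R^n$ by a uniformly random isometry. Each $h_{m,i}$ is distributed as a sum of $d_m$ squared coordinates of a uniform unit vector. Each such square exceeds $C(\log n)/n$ with probability at most $n^{-5}$. A union bound gives an embedding satisfying Condition 2, and we fix it.

Add to every $\mu^\sigma$ one common vector orthogonal to the design, with squared norm $n^\gamma$. This adds exactly $n^\gamma$ to every averaging risk. The resulting set $\mathcal U_n$ satisfies (a) and (b) for large $n$.

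Given an estimator $\widetilde\mu$, let $\widetilde\sigma_j$ be the sign of $-\langle\widetilde\mu,f_j\rangle-(d+1-j)$. Each wrong sign contributes at least $1/16$ to the loss. Draw $\sigma$ uniformly.

Consider the reference law under which $Y$ is independent of $\sigma$ and is normal with identity covariance about the centre of $\mathcal U_n$. Under this law the number of wrong signs is binomial $(d,1/2)$. By Hoeffding's inequality, it is at most $d/4$ with probability at most $e^{-d/8}$. The likelihood ratio of the true joint law to the reference law has second moment $e^{d/16}$. By Cauchy–Schwarz, the true probability of that event is at most $e^{-d/32}$.

Hence, for some $\mu\in\mathcal U_n$, the loss is at least $d/64$ with probability at least $1-e^{-d/32}$. For large $n$, $d/64\ge n^{\gamma_0}/128$. ∎

### S5 Proof of Corollary 1

(a) In S2 take $\Gamma_1=0$ and $w=\lceil\log n\rceil$. For small $c'$ and large $n$, we have $\tau(w)\rho_1\le1/100$, which is all that (6) requires. One application of (6), and undoing the normalization, gives

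$$\sum_m\omega_m\|r_m\|\le C\sqrt{\log n}\,\|b(\omega)\|+C\|\mu\|/n .$$

With (7), this gives $\sup\Delta/R\le C\{(\log n)^3/R^*\}^{1/2}\to0$. The rest of S3 is unchanged.

(b) Use S4 with $\rho=C'/\log\log n$. For large $C'$, (10) gives $N\le(\log n)^{1/4}$. Take $d=\lfloor\exp\{(\log n)^{1/3}\}\rfloor$. For large $n$, (14) gives $\|\mu^\sigma\|^2\le n/2$ and $R^*(\mu^\sigma)\le\log n$.

In Step 6, let the added vector have squared norm $(\log n)^A$, with $A$ as in the corollary. Then $(\log n)^A\le R^*\le2(\log n)^A$, while the lower bound $d/64$ on the loss exceeds every power of $\log n$. ∎
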